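# Point Identification via Regression Projection and a Single Batched Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-posterior of Farahi, Rose and Torrey (2026) weights simulator parameters by one number, the mean residual of a simulated batch from a linear regression fitted to the observed data. One equation usually leaves a hypersurface of solutions. We ask how many parameters this equation can determine, and show that the maximum is exactly $d$, the number of covariates. With two or more parameters, point identification occurs precisely when the regression planes strictly support the surface of simulator means. Pairing observations produces this geometry in any simulator that is identified by $d$ feature means. We then characterize the covariate models in which every strictly convex regression function gives point identification of $d\ge2$ parameters. Among models with bounded variance and unrestricted mean, only the Gaussian location family does so. Finally, we derive the large-sample form of the point-identified pseudo-posterior. With $n$ observations its best contraction rate is $n^{-1/4}$, and with probability tending to one half it peaks on an ellipsoid around the truth. Its mean is nevertheless $\sqrt n$-consistent.

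## 1 Introduction

Many scientific models are available only as simulators, and their parameters are inferred by comparing simulated and observed summaries (Cranmer et al., 2020). A basic design question is how many summaries such a comparison needs.

The usual answer is at least one per parameter. The asymptotic theory of approximate Bayesian computation assumes that the limiting summary is an injective function of the parameter, and its results on posterior shape and posterior means assume a Jacobian of full column rank (Frazier et al., 2018; Li and Fearnhead, 2018). Shalizi (2021) proposes $2k+1$ random features for $k$ parameters.

Farahi et al. (2026) study a method at the opposite extreme. A linear regression of $Y$ on $X\in\mathbb R^d$ is fitted once to the observed data. Each parameter value is then weighted by how close the average residual of a simulated batch is to zero. The identified set is the zero set of the scalar function

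$$\mu^\circ(\theta)=\mathbb E_\theta\big[Y-a^\circ-b^{\circ\top}X\big],$$

where $(a^\circ,b^\circ)$ are the limiting coefficients. Wherever its gradient is nonzero, this set is a hypersurface. The authors regard the resulting lack of point identification as the main limitation of the method.

The equation $\mu^\circ=0$ is not arbitrary, however, because its slope comes from least squares. This leads to our question: **how many parameters can one least-squares residual identify, and for which simulators?** The answer has three parts.

1. The residual can remove $d$ dimensions from the parameter space, and no more. When it identifies $d\ge2$ parameters, it is a Bregman divergence up to sign (Theorems 3.1 and 3.2).
2. Suppose the parameters move only the covariate law. Identification for all strictly convex regression functions forces an exponential family that preserves convexity. We give an exact criterion for independent covariates and two characterizations of the Gaussian (Theorems 3.6–3.8).
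3. The pseudo-posterior then contracts at rate $n^{-1/4}$ at best, while its mean estimates all parameters at rate $n^{-1/2}$ (Section 4). Here the simulated summary is not injective and its Jacobian at the truth is zero, so the shape and mean theorems cited above do not apply.

Several ingredients have precedents. That least-squares slopes can be derivatives of an aggregate response is known from Stoker (1982, 1986) for exponential families, and from Lande and Arnold (1983) for Gaussian traits. In one dimension, every natural exponential family preserves convexity in its mean parameter (Balázs and Seppäläinen, 2007). Related covariance inequalities hold for Gaussian vectors (Hu, 1997) and, under sign or symmetry conditions, for product measures (Bonnefont et al., 2023). Our results show how restrictive the property is in higher dimensions. An analogous rigidity for diffusions was found by Janson and Tysk (2004).

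Fourth-root rates are familiar for extremum estimators with singular Jacobians (Sargan, 1983; Dovonon and Hall, 2018). Lee and Liao (2018) restore the usual rate by adding the vanishing Jacobian as further moment conditions. We find that the pseudo-posterior mean attains that rate with no change to the algorithm.

Section 2 fixes notation, Section 3 treats identification, and Section 4 treats concentration. Sections 5 and 6 give examples, and Section 7 discusses limitations. Proofs are in Appendix A.

## 2 Problem Setup

**Simulator.** Let $\Theta\subset\mathbb R^k$ be open and connected. At $\theta\in\Theta$ the simulator draws $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge1$. Write

$$m_X(\theta)=\mathbb E_\theta X,\quad m_Y(\theta)=\mathbb E_\theta Y,\quad V(\theta)=\operatorname{Cov}_\theta(X),\quad b(\theta)=V(\theta)^{-1}\operatorname{Cov}_\theta(X,Y).$$

We assume the following throughout.

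**Assumption 2.1 (Moments and continuity).** The first and second moments of $(X,Y)$ are finite and continuous in $\theta$, and $V(\theta)$ is nonsingular.

**Observed data.** The data are $n$ independent pairs from the simulator at $\theta^\star$. Least squares gives $\widehat\beta=(\widehat a,\widehat b)$, with limit $\beta^\circ=(a^\circ,b^\circ)$, where $b^\circ=b(\theta^\star)$. Let $\widehat\mu(\theta),\widehat v(\theta)$ be the mean and variance of $Y-\widehat a-\widehat b^\top X$ for a fresh pair simulated at $\theta$. Define $\mu^\circ,v^\circ$ in the same way from $\beta^\circ$.

**Batched weights and pseudo-posterior.** Let $R_{M,\theta}$ be the average of $M$ independent simulated residuals from the fitted regression. For a prior density $p$ and a bandwidth $\tau$, the pseudo-posterior is

$$\pi_{M,\tau}(\mathrm d\theta)\propto p(\theta)L_M(\theta;\tau)\,\mathrm d\theta,\qquad L_M(\theta;\tau)=\mathbb E_\theta\exp\{-R_{M,\theta}^2/(2\tau^2)\}.$$

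It is computed by drawing $\theta_1,\dots,\theta_{n_\theta}$ from $p$, simulating one batch at each, and normalizing $\widetilde w_j=\exp\{-R_{M,\theta_j}^2/(2\tau^2)\}$ to weights $w_j$.

**Identified set.** If the true value is $\theta'$, the limiting residual mean at $\theta$ is

$$\mu(\theta,\theta')=m_Y(\theta)-m_Y(\theta')-b(\theta')^\top\{m_X(\theta)-m_X(\theta')\}.$$

Thus $\mu^\circ=\mu(\cdot,\theta^\star)$, and the identified set is $\Theta^\dagger(\theta^\star)=\{\theta:\mu(\theta,\theta^\star)=0\}$. We call the regression **point-identifying** if $\Theta^\dagger(\theta^\star)=\{\theta^\star\}$ for every $\theta^\star\in\Theta$.

## 3 Theoretical Results

### 3.1 Dimension of the Identified Set

Exchanging the proposed and true parameters gives the identity

$$\mu(\theta,\theta')+\mu(\theta',\theta)=\{b(\theta)-b(\theta')\}^\top\{m_X(\theta)-m_X(\theta')\}.\tag{1}$$

It limits what the residual can identify. Below, $\dim$ denotes topological dimension.

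**Theorem 3.1 (Sharp dimension bound).** *Let $k\ge d$. For every simulator,*

$$\dim\Theta^\dagger(\theta^\star)\ge k-d$$

*for a dense set of values $\theta^\star$. There is a simulator for which equality holds at every $\theta^\star$.*

So although $d+1$ coefficients are released, at most $d$ parameters can be point-identified, and $d$ is attainable. The next result says how.

**Theorem 3.2 (Supporting planes).** *Let $k\ge2$. The regression is point-identifying if and only if, after possibly replacing $Y$ by $-Y$,*

$$\mu(\theta,\theta')>0\qquad\text{for all }\theta\ne\theta'.\tag{2}$$

*In that case both $m_X$ and $b$ are injective. If $k=d$ and $m_X(\Theta)$ is convex, then (2) holds if and only if $m_X$ is injective and*

$$m_Y=\phi\circ m_X,\qquad b=\nabla\phi\circ m_X$$

*for a differentiable, strictly convex function $\phi$.*

In the last case the points $(m_X(\theta),m_Y(\theta))$ form a convex surface, each regression plane is tangent to it, and $\mu$ is the Bregman divergence of $\phi$.

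This geometry can be arranged by the choice of regression variables.

**Proposition 3.3 (Paired regression).** *Let $T\in\mathbb R^d$ be a feature of the simulator output, with continuous mean $m_T(\theta)$ and continuous nonsingular covariance. From two independent copies form $X=(T_1+T_2)/2$ and $Y=T_1^\top T_2$. Then*

$$b(\theta)=2m_T(\theta),\qquad \mu(\theta,\theta')=|m_T(\theta)-m_T(\theta')|^2 .$$

*The regression is therefore point-identifying whenever $m_T$ is injective.*

Products of independent copies are a standard device for estimating squared means (Gretton et al., 2012; Casalaina-Martin et al., 2017). What matters here is that least squares selects the tangent plane whatever the law of $T$.

### 3.2 Universal Covariate Families

We next ask when identification occurs without such a construction. Suppose that $\theta$ changes only the covariate law $P_\theta$, while $\mathbb E[Y\mid X=x]=r(x)$ is fixed. Since $\mu$ depends on $Y$ only through $r$, we may take $Y=r(X)$ and write $\mu_r$ and $b_r$.

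We consider the extremal case $k=d\ge2$. By Theorem 3.2 the covariate mean must determine $\theta$, so we use it as the parameter.

**Assumption 3.4 (Covariate family).** The set $\Theta\subset\mathbb R^d$ is open and convex, with $d\ge2$. The law $P_\theta$ has mean $\theta$, is weakly continuous in $\theta$, and has continuous nonsingular covariance.

If $r$ is affine, then $\mu_r\equiv0$ and nothing is identified. All information comes from the curvature that the linear surrogate omits.

**Definition 3.5.** The family $(P_\theta)$ is *universal* if the regression is point-identifying for every strictly convex Lipschitz function $r$.

Write $\phi_r(\theta)=\mathbb E_\theta r(X)$.

**Theorem 3.6 (Characterization of universality).** *Under Assumption 3.4, the family is universal if and only if the following three conditions hold.*

1. *It is a natural exponential family, $P_\theta(\mathrm dx)=e^{\xi(\theta)^\top x-\kappa(\xi(\theta))}\nu(\mathrm dx)$, with $\xi$ a diffeomorphism onto an open set.*
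2. *The function $\phi_r$ is convex for every convex Lipschitz $r$.*
3. *No likelihood ratio $\mathrm dP_\theta/\mathrm dP_{\theta'}$ with $\theta\ne\theta'$ is almost surely affine.*

*Point identification then holds for every strictly convex $r$ of polynomial growth. With $Z$ the population least-squares residual at $\theta$,*

$$\nabla^2\phi_r(\theta)=V(\theta)^{-1}\,\mathbb E_\theta\big[Z(X-\theta)(X-\theta)^\top\big]\,V(\theta)^{-1}.\tag{3}$$

*If $\nu$ has a Lebesgue density, condition 3 is automatic, and for a universal family the matrix (3) is positive definite for every such $r$.*

The expectation in (3) is the matrix used for residual-based principal Hessian directions (Li, 1992). At $\theta^\star$ it can be estimated from the observed data alone.

For independent covariates, condition 2 reduces to a one-dimensional test. Let $(F_t)_{t\in I}$ be a natural exponential family on $\mathbb R$, indexed by its mean in an open interval. Define the unnormalized expected shortfall

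$$S_\alpha(t)=\int_\alpha^1F_t^{-1}(u)\,\mathrm du,\qquad 0<\alpha<1.$$

**Theorem 3.7 (Independent covariates).** *Suppose the $F_t$ have Lebesgue densities. The following are equivalent.*

- (a) *For every $d\ge2$, the family $F_{\theta_1}\otimes\dots\otimes F_{\theta_d}$, $\theta\in I^d$, is universal.*
- (b) *The function $S_\alpha$ is convex for every $\alpha$.*

*Products of different families satisfying (b) are also universal. The normal, gamma and tilted Laplace families satisfy (b). A necessary condition for (b) is $2\gamma_2\ge3\gamma_1^2$ at every $t$, where $\gamma_1$ is the skewness and $\gamma_2$ the excess kurtosis.*

### 3.3 Gaussian Rigidity

The gamma and Laplace examples have exponential tails, and their spread grows linearly with the mean. The next theorem shows that these features are needed.

**Theorem 3.8 (Gaussian characterization).** *Let Assumption 3.4 hold, together with one of the following.*

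- (A) *$\Theta=\mathbb R^d$ and $\mathbb E_\theta|X-\theta|=o(|\theta|)$ as $|\theta|\to\infty$.*
- (B) *The family consists of all exponential tilts of a product measure whose moment generating function is finite everywhere.*

*Then the family is universal if and only if $P_\theta=\mathcal N(\theta,\Sigma)$ for a fixed matrix $\Sigma$.*

**Remarks.** (i) Case (A) assumes no density, smoothness or parametric form, and its growth condition holds whenever the covariances are bounded. (ii) That condition is sharp. Products of tilted Laplace laws are universal, with $\Theta=\mathbb R^d$ and $\mathbb E_\theta|X-\theta|=O(|\theta|)$. (iii) The theorem has no analogue for $d=1$, where condition 2 always holds.

## 4 Concentration Properties

Under (2), the function $\mu^\circ$ touches zero without crossing it. Estimation error in $\widehat\beta$ can therefore remove its root or open it into a closed surface. The stability theorem of Farahi et al. (2026) holds $M$ and $\tau$ fixed and does not describe this effect, so we let them vary with $n$.

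**Assumption 4.1 (Local regularity).**

1. The prior is bounded, supported on a compact set $\Theta_0\subset\Theta$, and positive and $C^2$ near $\theta^\star$.
2. We have $\sup_{\theta\in\Theta_0}\mathbb E_\theta(|X|+|Y|)^{k+3}<\infty$. Near $\theta^\star$, the mean of $(X,Y)$ is $C^4$ and its covariance is $C^2$.
3. We have $\mu^\circ>0$ on $\Theta_0\setminus\{\theta^\star\}$, $v^\circ(\theta^\star)>0$, and $H=\nabla^2\mu^\circ(\theta^\star)$ is positive definite.

Parts 2 and 3 hold for a universal family with densities when $Y$ is a strictly convex function of $X$ of polynomial growth plus independent noise with $k+3$ moments. Part 3 holds for a paired regression when $m_T$ is smooth and injective with a Jacobian of full column rank.

Let $J$ be the $d\times k$ Jacobian of $m_X$ at $\theta^\star$, and set

$$\sigma_n^2=\tau_n^2+\frac{v^\circ(\theta^\star)}{M_n},\qquad \rho_n=\frac{v^\circ(\theta^\star)}{M_n\sigma_n^2},\qquad \omega_n=-\frac{\widehat\mu(\theta^\star)}{\sigma_n},\qquad \zeta=\nabla\log\frac{p}{\sqrt{\det\nabla^2\mu^\circ}}\,(\theta^\star).$$

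Define a probability density on $\mathbb R^k$, and one of its moments, by

$$g_\omega(h)\propto\exp\Big\{-\tfrac12\big(\tfrac12h^\top Hh-\omega\big)^2\Big\},\qquad \psi(\omega)=\int\tfrac12h^\top Hh\;g_\omega(h)\,\mathrm dh .$$

**Theorem 4.2 (Shape and mean).** *Let Assumption 4.1 hold. Suppose $\tau_n\to0$, with $n\tau_n^2$ and $M_n\tau_n^2$ bounded away from zero.*

1. *Under $\pi_{M_n,\tau_n}$, the law of $\sigma_n^{-1/2}(\theta-\theta^\star)$ is within $O_P(\sigma_n^{1/2})$ of $g_{\omega_n}$ in total variation.*
2. *The pseudo-posterior mean $\bar\theta_n$ satisfies*
$$H(\bar\theta_n-\theta^\star)=J^\top(\widehat b-b^\circ)+\frac{2\sigma_n}{k}\psi(\omega_n)\,\zeta+\frac{\sigma_n\rho_n}{2}\{\psi(\omega_n)-\omega_n\}\nabla\log v^\circ(\theta^\star)+O_P(\sigma_n^{3/2}).\tag{4}$$
3. *If $n_\theta\sigma_n^{k/2}\to\infty$, then $\sum_jw_j\theta_j-\bar\theta_n=O_P\big(n_\theta^{-1/2}\sigma_n^{(2-k)/4}\big)$.*

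When $\omega_n>0$, the approximating density has a local minimum at the truth and peaks on an ellipsoid around it. This happens with probability tending to one half, because

$$\sqrt n\,\widehat\mu(\theta^\star)\xrightarrow{d}\mathcal N\big(0,v^\circ(\theta^\star)\big).\tag{5}$$

**Corollary 4.3 (Root-$n$ estimation).** *In Theorem 4.2 take $\tau_n\asymp n^{-1/2}$. Then the pseudo-posterior contracts at rate $n^{-1/4}$, and $\bar\theta_n-\theta^\star=O_P(n^{-1/2})$. If also $\zeta=0$ and $M_n/n\to\infty$, then*

$$\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N\big(0,H^{-1}J^\top\Omega JH^{-1}\big),$$

*where $\Omega$ is the asymptotic covariance of $\sqrt n(\widehat b-b^\circ)$. The statements about $\bar\theta_n$ also hold for $\sum_jw_j\theta_j$ if $n_\theta/n^{(k+2)/4}\to\infty$.*

Suppose $k=d$ and $\theta=m_X$ in Theorem 3.2. Then $\nabla^2\mu^\circ=\nabla^2\phi$, so the single prior $p\propto(\det\nabla^2\phi)^{1/2}$ on $\Theta_0$ gives $\zeta=0$ at every interior value of $\theta^\star$.

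A smaller bandwidth cannot improve the contraction rate.

**Proposition 4.4 (Lower bound).** *Let Assumption 4.1 hold, and let $(M_n,\tau_n)$ be any sequence with $M_n\tau_n^2$ bounded away from zero. If $\delta_n=o(n^{-1/4})$, then*

$$\pi_{M_n,\tau_n}\big(|\theta-\theta^\star|\le\delta_n\big)\,\mathbf 1\{\widehat\mu(\theta^\star)<0\}\xrightarrow{P}0 .$$

By (5), the event in the indicator has limiting probability one half. The proposition covers the whole regime $M\tau^2\to\infty$ used by Farahi et al. (2026).

## 5 A Closed-Form Simulation-Based Inference Example

**Generative model.** Let $X\sim\mathcal N(\theta,I_d)$ and $Y=|X|^2+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,1)$. Then $m_Y(\theta)=|\theta|^2+d$ and $b(\theta)=2\theta$. Hence $\mu(\theta,\theta^\star)=|\theta-\theta^\star|^2$, and one residual identifies all $d$ coordinates.

**Fitted residual.** Completing the square gives

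$$\widehat\mu(\theta)=|\theta-\widehat b/2|^2-\Delta_n,\qquad \Delta_n=\widehat a-d+|\widehat b|^2/4 .$$

By (5), $\sqrt n\Delta_n\xrightarrow{d}\mathcal N(0,2d+1)$. If $\Delta_n<0$, no parameter matches the fitted regression. If $\Delta_n>0$, the matching parameters form a sphere whose radius is of order $n^{-1/4}$.

**Pseudo-posterior.** The law of the simulated residual depends on $\theta$ only through $|\theta-\widehat b/2|$. Under a flat prior on $\mathbb R^d$, the pseudo-posterior is therefore rotationally symmetric about $\widehat b/2$ for every $M$ and $\tau$. This center is $\sqrt n$-consistent. In general, error in the height of the fitted plane determines the radius, while error in its slope shifts the center.

## 6 Illustrative Example: A Nonlinear Two-Parameter Simulator

The numerical experiment of Farahi et al. (2026) uses

$$\log X\sim\mathcal N(\theta_1/5,\,1/4),\qquad Y\mid X\sim\mathcal N(\theta_1\log X+\theta_0X,\,1),$$

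and its pseudo-posterior lies along a curve. Here $k=2$ and $d=1$. By Theorem 3.1, no other response and no other single covariate could make the regression point-identifying.

Two covariates suffice. The feature $T=(\log X,Y)$ has mean

$$m_T(\theta)=\big(\theta_1/5,\ \theta_1^2/5+\theta_0e^{\theta_1/5+1/8}\big),$$

which is a diffeomorphism of $\mathbb R^2$. Split the observations into pairs, regress $T_1^\top T_2$ on $(T_1+T_2)/2$, and run the same algorithm on simulated pairs. By Proposition 3.3 the identified set is $\{\theta^\star\}$.

All moments of $T$ are finite and smooth in $\theta$. With the prior truncated to a compact neighborhood of $\theta^\star$, Corollary 4.3 gives $\sqrt n$-consistent estimates of both parameters.

## 7 Discussion and Conclusion

The identifying power of the batched residual is limited by the number of covariates, although the discrepancy itself is scalar. The limit is attained when the regression plane is tangent to a convex surface of simulator means. Gaussian location covariates with a fixed strictly convex regression function have this property, and pairing supplies it for general simulators.

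Exact tangency is a special property, but approximate tangency gives a small identified set. Suppose $\mu^\circ$ is $\lambda$-strongly convex with gradient $e$ at $\theta^\star$. Then every zero satisfies $0\ge e^\top(\theta-\theta^\star)+\lambda|\theta-\theta^\star|^2/2$, and so lies within $2|e|/\lambda$ of the truth.

Some limitations remain. The spread of the pseudo-posterior overstates the sampling error of its mean by a factor of order $n^{1/4}$ in the setting of Corollary 4.3. The mean is not efficient in general. Our classification of covariate families concerns $k=d$, and Theorem 3.8 does not list the dependent universal families that fail condition (A).

## Appendix A. Proofs

We use invariance of domain, basic properties of exponential families (Barndorff-Nielsen, 1978), and the following results. Here $\le_{\rm cx}$ denotes convex order.

- **(F1)** A set that separates an open ball in $\mathbb R^k$ has dimension at least $k-1$. A continuous map from a closed ball in $\mathbb R^k$ to $\mathbb R^d$ has a fiber of dimension at least $k-d$ (Hurewicz and Wallman, 1941, Chapters IV and VI).
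- **(F2)** If $P\le_{\rm cx}P'$ are integrable laws on $\mathbb R^d$, there are $U\sim P$ and $U'\sim P'$ with $\mathbb E[U'\mid U]=U$ (Strassen, 1965).
- **(F3)** For laws on $\mathbb R$ with equal means, $F\le_{\rm cx}G$ if and only if $\int_\alpha^1F^{-1}\le\int_\alpha^1G^{-1}$ for all $\alpha$ (Shaked and Shanthikumar, 2007, Section 3.A). Also, $\int_\alpha^1F^{-1}=\min_y\{(1-\alpha)y+\mathbb E_F(X-y)_+\}$, attained at $y=F^{-1}(\alpha)$ (Rockafellar and Uryasev, 2002).
- **(F4)** Let $G_M$ be the distribution function of a standardized sum of $M$ i.i.d. variables, and let $q\ge3$ be an integer. If the standardized summands have $q$th absolute moment at most $B$, then $|G_M(x)-\Phi(x)|\le C(q,B)M^{-1/2}(1+|x|)^{-q}$ (Petrov, 1975, Chapter V).

**Proof of Theorem 3.1.** Fix an open ball $B\subset\Theta$. If $\mu(\cdot,\theta^\star)$ takes both signs in $B$ for some $\theta^\star\in B$, its zero set separates $B$. By (F1) this set has dimension at least $k-1\ge k-d$.

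Otherwise $B$ is covered by the two relatively closed sets $\{\theta'\in B:\pm\mu(\cdot,\theta')\ge0\text{ on }B\}$. One of them contains a closed ball $B'$. By (F1), the restriction of $m_X$ to $B'$ has a fiber $D$ of dimension at least $k-d$. For $\theta,\theta'\in D$, the two terms on the left of (1) have the same sign and sum to zero. Both vanish, so $D\subset\Theta^\dagger(\theta^\star)$ for every $\theta^\star\in D$.

For equality, use the model of Section 5 with covariate mean $(\theta_1,\dots,\theta_d)$. Then $\mu(\theta,\theta^\star)=\sum_{i\le d}(\theta_i-\theta_i^\star)^2$. ∎

**Proof of Theorem 3.2.** The diagonal has codimension $k\ge2$ in the connected open set $\Theta\times\Theta$, so its complement is connected. The continuous function $\mu$ has no zero there if and only if it has a constant strict sign. Under (2), the right side of (1) is positive for $\theta\ne\theta'$, so $m_X$ and $b$ are injective.

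Let $k=d$ and assume (2). Then $m_X$ is a homeomorphism onto an open set. Put $\phi=m_Y\circ m_X^{-1}$. By (1) and (2),

$$0\le\mu(\theta,\theta')\le|b(\theta)-b(\theta')|\,|m_X(\theta)-m_X(\theta')|.\tag{6}$$

Since $b$ is continuous, $\phi$ is differentiable at $m_X(\theta')$ with gradient $b(\theta')$. By (2), $\phi$ lies strictly above each tangent plane away from the point of contact, so it is strictly convex. The converse is the tangent inequality for strictly convex functions. ∎

**Proof of Proposition 3.3.** With $m=m_T(\theta)$,

$$Y=-|m|^2+2m^\top X+(T_1-m)^\top(T_2-m).$$

The last term has conditional mean zero given $T_1$, and also given $T_2$. It is therefore orthogonal to $1$ and $X$. Hence $b(\theta)=2m$ and $m_Y(\theta)=|m|^2$, and the formula for $\mu$ follows. ∎

**Lemma A.1.** *Let $\lambda\ne0$ be a finite signed measure on $\mathbb R^d$ with $\int|x|\,\mathrm d|\lambda|<\infty$. Suppose $\int r\,\mathrm d\lambda\ge0$ for every convex Lipschitz $r$. Then $\int r\,\mathrm d\lambda>0$ for every strictly convex $r\in L^1(|\lambda|)$.*

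*Proof.* Testing with constants shows that $\lambda^+$ and $\lambda^-$ have equal mass, which we normalize to one. Every finite convex function is an increasing limit of convex Lipschitz functions, so $\lambda^-\le_{\rm cx}\lambda^+$. Take $U\sim\lambda^-$ and $U'\sim\lambda^+$ from (F2). The two laws are mutually singular, so $U'\ne U$ almost surely. The strict form of Jensen's inequality gives $\mathbb E[r(U')\mid U]>r(U)$ almost surely. ∎

**Proof of Theorem 3.6.** Suppose the family is universal.

*Step 1: tangency.* By Theorem 3.2, each strictly convex Lipschitz $r$ gives $\mu_r$ a constant sign off the diagonal. The map $r\mapsto\mu_r$ is linear, and these functions $r$ form a convex set. The sign is therefore the same for all of them. Call it $s$.

Adding $\epsilon\sqrt{1+|x|^2}$ and letting $\epsilon\downarrow0$ shows that $s\mu_r\ge0$ for every convex Lipschitz $r$. Identity (1) then gives $|\mu_r(\theta,\theta')|\le|b_r(\theta)-b_r(\theta')||\theta-\theta'|$, as in (6). Weak continuity and continuity of second moments make $b_r$ continuous. Hence

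$$\nabla\phi_r(\theta)=b_r(\theta)=V(\theta)^{-1}\mathbb E_\theta[(X-\theta)r(X)].\tag{7}$$

For $f\in C_c^\infty$, the function $f+C\sqrt{1+|x|^2}$ is convex and Lipschitz when $C$ is large. By linearity, (7) holds with $f$ in place of $r$.

*Step 2: exponential form.* Fix $\theta_0$. Given $\theta$, put $u=\theta-\theta_0$, $\theta_t=\theta_0+tu$, and

$$A_t(x)=\int_0^tu^\top V(\theta_{t'})^{-1}(x-\theta_{t'})\,\mathrm dt'.$$

For $f\in C_c^\infty$, let $G(t)=\mathbb E_{\theta_t}[fe^{-A_t}]$. Then

$$G(t+\epsilon)-G(t)=\mathbb E_{\theta_{t+\epsilon}}\big[f(e^{-A_{t+\epsilon}}-e^{-A_t})\big]+(\mathbb E_{\theta_{t+\epsilon}}-\mathbb E_{\theta_t})\big[fe^{-A_t}\big].$$

Divide by $\epsilon$. The first term tends to $-\mathbb E_{\theta_t}[fe^{-A_t}\partial_tA_t]$, by uniform convergence on the support of $f$ and weak continuity. By (7), the second tends to the opposite value. Thus $G$ is constant, and $P_\theta=e^{A_1}P_{\theta_0}$.

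The function $A_1$ is affine. Its slope $\xi(\theta)$ is continuous in $\theta$, and it is injective because the laws have distinct means. So $\xi(\Theta)$ is open. On this set the cumulant function $\kappa$ of $P_{\theta_0}$ is analytic, with $\nabla\kappa(\xi(\theta))=\theta$ and $\nabla^2\kappa=V$. This proves condition 1.

*Step 3: conditions 2 and 3.* Let $\ell=\mathrm dP_\theta/\mathrm dP_{\theta'}$ and $\ell_1(x)=1+(\theta-\theta')^\top V(\theta')^{-1}(x-\theta')$. Then

$$\mu_r(\theta,\theta')=\int r\,(\ell-\ell_1)\,\mathrm dP_{\theta'},\tag{8}$$

and $\ell-\ell_1$ is orthogonal to affine functions. If $\ell$ were affine, it would equal $\ell_1$, and (8) would vanish for all $r$. This proves condition 3.

For $\theta\ne\theta'$ close to $\theta'$, the convex function $\ell$ lies in $L^2(P_{\theta'})$. Approximate it from below by nonnegative convex Lipschitz functions. Dominated convergence in (8) gives $s\int(\ell-\ell_1)^2\,\mathrm dP_{\theta'}\ge0$, so $s=1$. Hence $\phi_r$ lies above its tangent planes for every convex Lipschitz $r$, which proves condition 2.

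*Step 4: sufficiency.* Assume conditions 1–3. Differentiating the exponential density gives (7). Condition 2 then makes (8) nonnegative for convex Lipschitz $r$. By condition 3, Lemma A.1 applies to $(\ell-\ell_1)P_{\theta'}$. All moments are finite, so $\mu_r(\theta,\theta')>0$ for $\theta\neq\theta'$ and every strictly convex $r$ of polynomial growth.

*Step 5: curvature.* Let $Z$ be the residual at $\theta'$, and put $t=\xi(\theta)-\xi(\theta')$. Since $Z$ is orthogonal to affine functions,

$$\mu_r(\theta,\theta')=\frac{\mathbb E_{\theta'}[Ze^{t^\top(X-\theta')}]}{\mathbb E_{\theta'}[e^{t^\top(X-\theta')}]}=\tfrac12\mathbb E_{\theta'}\big[Z\{t^\top(X-\theta')\}^2\big]+O(|t|^3).$$

As $t=V(\theta')^{-1}(\theta-\theta')+O(|\theta-\theta'|^2)$, formula (3) follows.

Now let $\nu$ have a density. A nonconstant exponential agrees with an affine function only on a Lebesgue-null set, which gives condition 3. For $t\ne0$, the last expectation equals $\int rf\,\mathrm dP_{\theta'}$, where $f$ is $\{t^\top(x-\theta')\}^2$ minus its projection on affine functions. The measure $fP_{\theta'}$ is nonzero, and by condition 2 it is nonnegative on convex Lipschitz functions. Lemma A.1 gives positive definiteness. ∎

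The next two lemmas do not require densities.

**Lemma A.2.** *Suppose every $S_\alpha$ is convex. For $t_0,t_1\in I$ and $U$ uniform on $(0,1)$,*

$$F^{-1}_{(t_0+t_1)/2}(U)\le_{\rm cx}\tfrac12\{F_{t_0}^{-1}(U)+F_{t_1}^{-1}(U)\}.\tag{9}$$

*Moreover, the standard deviation $\mathrm{sd}(t)$ of $F_t$ is convex in $t$.*

*Proof.* An average of quantile functions is a quantile function, and the two sides have equal means. So (9) follows from (F3). Compare variances in (9) and apply Minkowski's inequality to the right side. This shows that the continuous function $\mathrm{sd}$ is midpoint convex. ∎

**Lemma A.3.** *Let $F_t\otimes P'_\vartheta$, $(t,\vartheta)\in I\times\Theta'$, be a universal family. Let $W$ be an affine function of the second block. Suppose $\mathbb E_{\vartheta_i}W=i$ and $\mathbb E_{\vartheta_i}|W-i|\le\delta$ for some $\vartheta_0,\vartheta_1$ and $i=0,1$. Then, for all $t_0,t_1,\alpha$,*

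$$S_\alpha\big(\tfrac{t_0+t_1}2\big)\le\tfrac12\{S_\alpha(t_0)+S_\alpha(t_1)\}+\delta\,\big|F_{t_1}^{-1}(\alpha)-F_{t_0}^{-1}(\alpha)\big|.$$

*Proof.* Put $y_i=F_{t_i}^{-1}(\alpha)$ and $y=y_0+(y_1-y_0)W$. The function $r=(1-\alpha)y+(x_1-y)_+$ is convex and Lipschitz in $x$, so $\phi_r$ is convex. As $r$ is 1-Lipschitz in $y$, (F3) gives

$$\phi_r(t_i,\vartheta_i)\le S_\alpha(t_i)+\delta|y_1-y_0|.$$

Conditioning on the independent second block and using (F3) gives $\phi_r(t,\vartheta)\ge S_\alpha(t)$ for all $(t,\vartheta)$. Apply convexity of $\phi_r$ at the midpoint of $(t_0,\vartheta_0)$ and $(t_1,\vartheta_1)$. ∎

**Proof of Theorem 3.7.** Assume (a). Fix $s_0\ne s_1$ in $I$, let $\bar x$ be the average of $x_2,\dots,x_d$, and take $W=(\bar x-s_0)/(s_1-s_0)$ and $\vartheta_i=(s_i,\dots,s_i)$. Lemma A.3 applies with $\delta=O(d^{-1/2})$. Letting $d\to\infty$ shows that the continuous function $S_\alpha$ is convex.

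Conversely, suppose every factor satisfies (b). Represent the coordinates by quantile functions of independent uniforms, and call the resulting vector $X_\theta$. For convex Lipschitz $r$, applying (9) one coordinate at a time gives

$$\mathbb E\,r(X_{(\theta+\theta')/2})\le\mathbb E\,r\big(\tfrac12(X_\theta+X_{\theta'})\big)\le\tfrac12\{\phi_r(\theta)+\phi_r(\theta')\}.$$

So $\phi_r$ is convex, and Theorem 3.6 gives universality.

For normal laws with fixed variance and gamma laws with fixed shape, quantiles are affine in $t$, so (b) holds. The tilt of the Laplace density by $e^{\xi x}$ is the law of $E_1/(1-\xi)-E_2/(1+\xi)$, with independent standard exponentials $E_1,E_2$. In terms of its mean $t=2\xi/(1-\xi^2)$, this variable is

$$t\,\frac{E_1+E_2}2+s(t)\,\frac{E_1-E_2}2,\qquad s(t)=1+\sqrt{1+t^2}.$$

Regard $t$ and $s$ as free coefficients. By (F3), the shortfall is jointly convex in $(t,s)$. It is even in $s$, and hence nondecreasing for $s\ge0$. Since $s(t)$ is positive and convex, (b) follows. The representation also shows that $\mathbb E_t|X-t|=O(|t|)$.

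Finally, the variance function satisfies $V'=\kappa'''/\kappa''$, so $V'^2/V=\gamma_1^2$ and $V''=\gamma_2-\gamma_1^2$. Thus

$$4\,\mathrm{sd}\cdot\mathrm{sd}''=2V''-V'^2/V=2\gamma_2-3\gamma_1^2,$$

which is nonnegative under (b) by Lemma A.2. ∎

**Proof of Theorem 3.8.** For $P_\theta=\mathcal N(\theta,\Sigma)$, the function $\phi_r$ is an average of translates of $r$. It is convex when $r$ is, so Theorem 3.6 gives universality. Conversely, suppose the family is universal.

*Case (A).* Fix $a,u\in\mathbb R^d$ with $a^\top u=0$, and let $r(x)=|a^\top x-y|$ for some $y\in\mathbb R$. Then

$$0\le\phi_r(\theta+tu)\le|a^\top\theta-y|+|a|\,\mathbb E_{\theta+tu}|X-\theta-tu|=o(|t|).$$

A convex function on $\mathbb R$ that is $o(|t|)$ at both ends is constant. The values $\mathbb E|a^\top X-y|$, $y\in\mathbb R$, determine the law of $a^\top X$. So this law, and in particular $a^\top V(\theta+tu)a$, does not depend on $t$.

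We have $V=\nabla^2\kappa$, and the Jacobian of $\xi$ is $V^{-1}$. Differentiating in $t$ and putting $z=V^{-1}u$ gives

$$\nabla^3\kappa[a,a,z]=0\qquad\text{whenever }a^\top Vz=0 .$$

Hence the cubic form $a\mapsto\nabla^3\kappa[a,a,a]$ has zero tangential derivative on the ellipsoid $a^\top Va=1$. This ellipsoid is connected because $d\ge2$, so the form is constant on it. The form is also odd, so it vanishes. Therefore $\kappa$ is quadratic on the connected open set $\xi(\Theta)$, and the laws are Gaussian with a common covariance.

*Case (B).* For each factor the natural parameter ranges over $\mathbb R$, and $\mathrm d\xi/\mathrm dt=\mathrm{sd}(t)^{-2}$. Hence

$$\int\mathrm{sd}(t)^{-2}\,\mathrm dt\quad\text{diverges at both ends of the mean interval }I.\tag{10}$$

We claim that every factor has means $s_0\ne s_1$ for which both ratios $\mathbb E_{s_i}|X-s_i|/|s_1-s_0|$ are arbitrarily small. If $I=(l_0,l_1)$ is bounded, the support lies in $[l_0,l_1]$. Then $\mathbb E_t|X-t|\le2\min(t-l_0,l_1-t)$, and we take $s_i$ near $l_i$. If $I$ is unbounded, (10) gives $\liminf\mathrm{sd}(t)/|t|=0$ at an infinite end. We then fix $s_0$ and take $s_1$ far out along a suitable sequence.

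Given any coordinate, use another coordinate to form $W$ in Lemma A.3, with $\delta$ arbitrarily small. It follows that every factor has convex $S_\alpha$, and so has convex $\mathrm{sd}$ by Lemma A.2.

A nonconstant positive convex function increases at least linearly toward one end of $I$. The integral in (10) would converge at that end. So $\mathrm{sd}$ is constant and each factor is Gaussian. ∎

**Proof of (5).** Let $\mathbf x=(1,X^\top)^\top$, and let $Z_i$ be the observed residuals at $\beta^\circ$. Under Assumption 4.1,

$$\widehat\beta-\beta^\circ=(\mathbb E\,\mathbf x\mathbf x^\top)^{-1}\,n^{-1}\sum_i\mathbf x_iZ_i+o_P(n^{-1/2}),$$

so $\sqrt n(\widehat\beta-\beta^\circ)$ is asymptotically normal. The first column of $\mathbb E\,\mathbf x\mathbf x^\top$ is $\mathbb E\,\mathbf x$. Hence $-\widehat\mu(\theta^\star)=(\mathbb E\,\mathbf x)^\top(\widehat\beta-\beta^\circ)=n^{-1}\sum_iZ_i+o_P(n^{-1/2})$. ∎

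**Proof of Theorem 4.2.** Drop the subscript $n$. Put $q=k+3$, $\epsilon=\sigma^{1/2}$, $Q(h)=h^\top Hh/2$ and $\langle h\rangle=1+|h|$. The hypotheses give $\sigma\asymp\tau$ and $M^{-1/2}=O(\epsilon^2)$.

We work on the event $|\widehat\beta-\beta^\circ|\le A\sigma$, whose limiting probability is arbitrarily close to one for large $A$. On this event $\omega$ and $\gamma=J^\top(\widehat b-b^\circ)/\sigma$ are bounded. Constants below may depend on $A$, and $n$ is large.

*Step 1: local expansion.* We have

$$\widehat\mu(\theta)=\mu^\circ(\theta)+\widehat\mu(\theta^\star)-(\widehat b-b^\circ)^\top\{m_X(\theta)-m_X(\theta^\star)\},\tag{11}$$

and $\widehat v=v^\circ+O(\sigma)$ uniformly on $\Theta_0$. Also $\nabla\mu^\circ(\theta^\star)=0$, since $\theta^\star$ is an interior minimum. Let $\theta=\theta^\star+\epsilon h$ with $|\epsilon h|\le\delta$, and write $e=\nabla\log v^\circ(\theta^\star)$. Taylor expansion gives

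$$u(h):=\widehat\mu(\theta)/\sigma=Q(h)-\omega+\epsilon P(h)+O(\epsilon^2\langle h\rangle^4),$$

$$s(h):=\{\tau^2+\widehat v(\theta)/M\}/\sigma^2=1+\epsilon\rho\,e^\top h+O(\epsilon^2\langle h\rangle^2),$$

where $P(h)=\frac16\nabla^3\mu^\circ(\theta^\star)[h,h,h]-\gamma^\top h$. Fix $\delta$ small enough that, on this range, $\widehat v$ is bounded away from zero, $s\in[\frac12,2]$, and $|u-(Q-\omega)|\le Q/2+C$.

*Step 2: Gaussian approximation.* Let $K(x)=e^{-x^2/(2\tau^2)}$ and $\varsigma^2=\widehat v(\theta)/M$. If $R_{M,\theta}$ were Gaussian, $L_M$ would equal $(\tau/\sigma)s^{-1/2}e^{-u^2/(2s)}$. Integration by parts and (F4) bound the error by

$$CM^{-1/2}\int|K'(x)|\,\big(1+|x-\widehat\mu(\theta)|/\varsigma\big)^{-q}\,\mathrm dx\le C\epsilon^2(1+|u|)^{-q}.$$

The inequality uses $1+|u|\le C(1+|x-\widehat\mu(\theta)|/\varsigma)(1+|x|/\tau)$ and $\int|K'(x)|(1+|x|/\tau)^q\,\mathrm dx\le C$. Since $u\ge Q/2-C$, the error is $O(\epsilon^2\langle h\rangle^{-2q})$.

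Now expand $s^{-1/2}e^{-u^2/(2s)}$ about $(Q-\omega,1)$. Along the connecting segment, its derivatives of order at most two are $O(e^{-c|h|^4})$. Expanding the prior as well, we obtain

$$\frac{\sigma\,p(\theta)L_M(\theta;\tau)}{\tau\,p(\theta^\star)}=e^{-(Q-\omega)^2/2}\{1+\epsilon\Lambda(h)\}+O\big(\epsilon^2\langle h\rangle^{2-2q}\big),\tag{12}$$

with the odd polynomial

$$\Lambda(h)=h^\top\nabla\log p(\theta^\star)-(Q-\omega)P(h)+\tfrac\rho2\{(Q-\omega)^2-1\}\,e^\top h .$$

*Step 3: distant parameters.* The Marcinkiewicz–Zygmund inequality gives $\mathbb E_\theta|R_{M,\theta}-\widehat\mu(\theta)|^q\le CM^{-q/2}$. Splitting according to whether $|R_{M,\theta}|\ge|\widehat\mu(\theta)|/2$,

$$L_M(\theta;\tau)\le e^{-\widehat\mu(\theta)^2/(8\tau^2)}+CM^{-q/2}|\widehat\mu(\theta)|^{-q}\le C\big(\tau/|\widehat\mu(\theta)|\big)^q.\tag{13}$$

On $\Theta_0$ outside the $\delta$-ball, $\widehat\mu$ is bounded away from zero and $|h|\le C/\epsilon$. There $L_M=O(\epsilon^{2q})=O(\epsilon^2\langle h\rangle^{2-2q})$. Outside $\Theta_0$ the left side of (12) is zero. For $|h|>\delta/\epsilon$, the main term of (12) satisfies the same bound. Hence (12) holds on all of $\mathbb R^k$.

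Since $2q-2>k+2$, the remainder is $O(\epsilon^2)$ after integration against $\langle h\rangle^2$. The integral of $e^{-(Q-\omega)^2/2}$ is bounded above and below for bounded $\omega$. Normalizing (12) proves part 1, and gives

$$\bar\theta_n-\theta^\star=\epsilon^2\,\mathbb E_g[h\Lambda(h)]+O(\epsilon^3),\tag{14}$$

where $\mathbb E_g$ denotes expectation under $g_\omega$.

*Step 4: the mean.* Elliptical symmetry gives $\mathbb E_g[hh^\top]=(2\psi/k)H^{-1}$, with $\psi=\psi(\omega)$. Since $\nabla g_\omega=-(Q-\omega)g_\omega Hh$, integration by parts gives

$$\mathbb E_g[h(Q-\omega)f]=H^{-1}\mathbb E_g[\nabla f]$$

for every polynomial $f$. Taking $f=P$ and using Jacobi's formula for the derivative of a determinant,

$$-\mathbb E_g[h(Q-\omega)P]=H^{-1}\Big\{\gamma-\frac\psi k\nabla\log\det\nabla^2\mu^\circ(\theta^\star)\Big\}.$$

Taking $f=(Q-\omega)e^\top h$,

$$\mathbb E_g\big[h\{(Q-\omega)^2-1\}e^\top h\big]=(\psi-\omega)H^{-1}e .$$

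The prior term of $\Lambda$ contributes $(2\psi/k)H^{-1}\nabla\log p(\theta^\star)$. Substituting these three expressions into (14) proves (4).

*Step 5: Monte Carlo error.* Condition on the data. By (12), $\mathbb E\widetilde w_j\asymp\epsilon^k$. Since $0\le\widetilde w_j\le1$,

$$\mathbb E\widetilde w_j^2\le C\epsilon^k,\qquad \mathbb E\big[\widetilde w_j^2|\theta_j-\bar\theta_n|^2\big]\le C\epsilon^{k+2}.$$

If $n_\theta\epsilon^k\to\infty$, Chebyshev's inequality shows that the average of the $\widetilde w_j$ is $\{1+o_P(1)\}\mathbb E\widetilde w_1$. The variables $\widetilde w_j(\theta_j-\bar\theta_n)$ are centered, so their average is $O_P(n_\theta^{-1/2}\epsilon^{1+k/2})$. Dividing proves part 3. ∎

**Proof of Corollary 4.3.** Here $\sigma_n\asymp n^{-1/2}$ and $\omega_n=O_P(1)$. Part 1 of Theorem 4.2 gives the contraction rate, and every term on the right of (4) is $O_P(n^{-1/2})$. If $\zeta=0$ and $M_n/n\to\infty$, then $\rho_n\to0$, and only $J^\top(\widehat b-b^\circ)$ remains at that order. Under the stated condition on $n_\theta$, the error in part 3 is $o_P(n^{-1/2})$. ∎

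**Proof of Proposition 4.4.** By (5) and the $\sqrt n$-consistency of $\widehat\beta$, it suffices to work, for each fixed $A$, on the event

$$\sqrt n\,|\widehat\beta-\beta^\circ|\le A,\qquad \sqrt n\,\widehat\mu(\theta^\star)\le-1/A .$$

Put $u(h)=\sqrt n\,\widehat\mu(\theta^\star+n^{-1/4}h)$. By (11), $u=Q+\sqrt n\,\widehat\mu(\theta^\star)+o(1)$ in $C^1$ on compact sets, uniformly on this event. So there are fixed radii $0<r_0<r_1$ such that, for large $n$, $u\le-1/(2A)$ on $|h|\le r_0$ and $u\ge1$ on $|h|=r_1$. Moreover, $u$ is uniformly Lipschitz on $|h|\le r_1$.

Let $t=\min(1,\sqrt n\,\tau_n)$. On every ray from the origin, the set $\{0\le u\le t\}$ has length at least $ct$ between the radii $r_0$ and $r_1$. Its volume in this annulus is therefore at least $c't$. On this set $|\widehat\mu|\le\tau_n$, so Jensen's inequality gives

$$L_{M_n}\ge\exp\big\{-(\widehat\mu^2+\widehat v/M_n)/(2\tau_n^2)\big\}\ge c''>0 .$$

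The bound (13) uses only the moment assumption and the lower bound on $M_n\tau_n^2$. Together with $L_{M_n}\le1$, it gives $L_{M_n}\le Ct$ on $|h|\le r_0$. The prior is bounded above and below near $\theta^\star$. Hence the pseudo-posterior mass of $\{|h|\le n^{1/4}\delta_n\}$ is at most $C(n^{1/4}\delta_n)^k$, which tends to zero. ∎
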